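# The Sharp Bias-Expressivity Trade-off for Many Targets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search, Inductive Bias, Entropic Expressivity, Entropy Inequalities.

**Abstract.** An algorithm that favors a target set must give up entropy in its sampling distribution. Existing bounds on this loss treat a single target. We determine the loss when the algorithm must favor a random target of given entropy, or a given proportion of all targets. For a random target, the optimal bound is a minimum over two real variables, and the extremal algorithms mix uniform sampling with sampling from one fixed subset. The bound equals the best known one when the target is deterministic and is strictly stronger otherwise. The same function gives the least loss needed to have bias $\epsilon$ on a proportion $\delta\le p$ of the targets of density $p$, with an error estimate uniform in the size $n$ of the search space, in $\epsilon$, and in $p$ bounded away from $1$. Writing $\delta=p^{\ell}$, this loss is $\frac{\epsilon}{1-p}\ln\frac n\ell+O(1)$ and has order $\epsilon\ln(1+\epsilon n/\ell)$.

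## 1 INTRODUCTION

To beat uniform sampling on a target, an algorithm must move probability toward it, and this lowers the entropy of its output. The bias-expressivity trade-off of Lauw et al. (2020) quantifies the effect: bias $\epsilon$ on a fixed target costs at least $2\epsilon^2$ bits of *entropic expressivity*. Whoever designs an algorithm, however, rarely knows the target, and wants an advantage on many candidates. The known bounds charge the same amount for one target as for exponentially many. We find the correct charge. It rises strictly with the entropy of the target, starting from the exact single-target value, and it can exceed that value by an unbounded factor. For example, for targets that occupy half of an $n$-point space, the single-target bounds never certify a loss of more than one bit. We show that having bias $\epsilon$ on one percent of those targets costs $2\epsilon\log_2 n+O(1)$ bits. Our two main theorems come with matching constructions.

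## 2 RELATED WORK

We use the search framework of Montañez (2017). Within it, Montañez et al. (2019) defined bias and bounded the proportion of targets that an algorithm can favor. Lauw et al. (2020) introduced entropic expressivity and derived their trade-off from Pinsker's inequality. They also proved a Fano-type bound, which is stronger and is exact for one target. An expanded account is given in (Montañez et al., 2021). Bashir et al. (2020) applied both bounds to algorithm capacity, and Bekerman et al. (2022) estimated the underlying distributions for common classifiers. To our knowledge, the Fano-type bound remains the strongest result in this line, so we take it as our baseline.

Two of our steps have precedents elsewhere. Passing from a family of sets to its marginals by subadditivity of entropy is the method Impagliazzo et al. (2014) used for Chang's inequality, where the marginals are measured in the Euclidean norm. Two-point laws are known to maximize a moment generating function under a variance constraint (Bennett, 1962; Hoeffding, 1963) and under a sub-Gaussian norm constraint (Leskelä and Zhukov, 2025). We prove such a reduction under a constraint on expected binary entropy.

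Counting favored targets is also a tail problem for the weight of a random subset. For independent summands, Montgomery-Smith (1990) described Rademacher tails up to constants through an interpolation norm of the weights, and Joseph and Barron (2012) bounded Bernoulli tails through the largest weight. Recent work around the Manickam–Miklós–Singhi conjecture treats such tails at the mean, with no entropy constraint (Milojević and Sudakov, 2026; Fan and Chen, 2026). Our results instead relate the tail to the Shannon entropy of the weights, with the sharp leading term.

## 3 SEARCH FRAMEWORK

### 3.1 The Search Problem

A search problem consists of a finite **search space** $\Omega$ with $n\ge2$ elements, a **target** $t\subseteq\Omega$, and an **information resource** $f$. The resource is a finite binary string, such as an encoded dataset and loss function. We call a target with $k$ elements a $k$-target, and we always assume $0<k<n$.

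### 3.2 The Search Algorithm

At step $i$, the algorithm uses the resource and its earlier queries to form a distribution $P_i$ on $\Omega$, and draws its next query from it. Let $\overline P_f$ be the expected time average of the $P_i$ given $f$. For a random resource $F\sim\mathcal D$, put $\overline P_{\mathcal D}=\mathbb E[\overline P_F]$. Every distribution on $\Omega$ arises as some $\overline P_{\mathcal D}$, since an algorithm may sample from it at each step.

### 3.3 Measuring Performance

Performance is the expected per-query probability of success, $q(t,f)=\overline P_f(t)$. The uniform distribution $\mathcal U$ achieves $|t|/n$.

Entropies are in nats from here on. We write $\bar p=1-p$, use $D(\cdot\|\cdot)$ for Kullback-Leibler divergence, and set
$$h(x)=-x\ln x-(1-x)\ln(1-x),\qquad d(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$

## 4 BIAS

This section recalls the definitions and the earlier results that we strengthen.

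**Definition 4.1 (Bias).** $\operatorname{Bias}(\mathcal D,t)=\overline P_{\mathcal D}(t)-|t|/n$.

**Definition 4.2 (Entropic Expressivity).** The entropic expressivity of an algorithm is the Shannon entropy $H(\overline P_{\mathcal D})$. We call
$$\Delta=\ln n-H(\overline P_{\mathcal D})=D(\overline P_{\mathcal D}\|\mathcal U)$$
its *expressivity loss*.

**Theorem 4.1 (Single-Target Trade-off; Lauw et al., 2020).** *If $t$ is a $k$-target, $p=k/n$ and $\operatorname{Bias}(\mathcal D,t)=\epsilon$, then*
$$H(\overline P_{\mathcal D})\le\ln n-d(p+\epsilon\|p)\le\ln n-(2\ln2)\,\epsilon^2.\tag{1}$$

The outer inequality is their main result, Theorem 5.4, converted to nats. The first inequality is the upper bound in their Theorem 5.3, rearranged.

**Theorem 4.2 (Famine of Applicable Targets; Montañez et al., 2019).** *The proportion of $k$-targets with bias at least $\epsilon>0$ is at most $p/(p+\epsilon)$, where $p=k/n$.*

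## 5 MAIN RESULTS

We first define the function that replaces $d(p+\epsilon\|p)$ in (1). We then show that it is optimal, both for random targets and for families of $k$-targets. All proofs are in the Appendix. Throughout, $0<p<1$ and $0<\epsilon\le\bar p$. Negative bias reduces to positive bias by complementing the targets.

**Definition 5.1 (Trade-off Function).** A pair $(u,v)$ is *admissible* if $0\le v<p$ and $p+\epsilon\le u\le1$. For such a pair, put
$$a=\frac{p-v}{u-v},\qquad b=\frac{p+\epsilon-v}{u-v},\qquad I(u,v)=h(p)-a\,h(u)-(1-a)\,h(v).$$
For $r>0$, define
$$\Phi_p(\epsilon,r)=\min\{\,d(b\|a):(u,v)\text{ admissible},\ I(u,v)\le r\,\}.$$
A pair attaining the minimum is called *optimal*. Lemma A.1 shows that one exists.

**Definition 5.2 (Core Strategy).** The core strategy with *core* $S\subset\Omega$ and *weight* $s\in(0,1]$ is the distribution $(1-s)\,\mathcal U+s\,\mathcal U_S$, where $\mathcal U_S$ is uniform on $S$.

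The two definitions describe one picture. A core occupies a fraction $a$ of the space and receives mass $b$. The target has density $u$ inside the core and $v$ outside it, which uses up $I(u,v)$ nats of target entropy per element.

**Theorem 5.1 (Sharp Bias-Expressivity Trade-off).** *Let $r>0$, and let $T$ be a random subset of $\Omega$ with*
$$\mathbb E|T|=pn,\qquad H(T)\ge n\,(h(p)-r),\qquad \mathbb E\operatorname{Bias}(\mathcal D,T)\ge\epsilon .$$
*Then*
$$H(\overline P_{\mathcal D})\le\ln n-\Phi_p(\epsilon,r).\tag{2}$$
*Moreover:*

1. *$\Phi_p(\epsilon,h(p))=d(p+\epsilon\|p)$, and $\Phi_p(\epsilon,r)$ is strictly decreasing in $r$ on $(0,h(p)]$.*
2. *Equality in (2) forces $\overline P_{\mathcal D}$ to be a core strategy.*
3. *Fix $p,\epsilon,r$ and an optimal pair. Whenever $an$ is an integer, some algorithm and some $T$ attain equality in (2). For all large $n$, equality is attained up to $O(1/n)$.*

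A fixed target has $H(T)=0$, so we may take $r=h(p)$ and recover (1). Any positive target entropy gives a strictly stronger bound. In particular, if $M$ different $k$-targets have bias at least $\epsilon$, then taking $T$ uniform among them gives
$$H(\overline P_{\mathcal D})\le\ln n-\Phi_p\Big(\epsilon,\ h(p)-\frac{\ln M}{n}\Big),$$
which improves (1) for every $M\ge2$. By part 3, no larger function of $p,\epsilon,r$ can replace $\Phi$ in (2).

The minimization can be avoided at some cost in precision.

**Corollary 5.2 (Closed-Form Trade-off).** *For $0<r\le h(p)$, let $x\in[0,\frac12]$ solve $h(x)=h(p)-r$, and put $V=p\bar p-x(1-x)$. Then*
$$\Phi_p(\epsilon,r)\ge d\Big(\frac{V+\bar p\epsilon}{V+\bar p^2}\,\Big\|\,\frac{V}{V+\bar p^2}\Big).\tag{3}$$
*For every $r>0$,*
$$\Phi_p(\epsilon,r)\ge\frac\epsilon2\ln\Big(1+\frac{\epsilon\bar p\ln(1/p)}{r}\Big).\tag{4}$$

Bound (3) still reduces to $d(p+\epsilon\|p)$ for a fixed target. Bound (4) shows that the loss diverges as $r\to0$, whereas $d(p+\epsilon\|p)\le\ln(1/p)$.

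The examples attaining (2) use targets of varying size and achieve their bias on average. We next show that $\Phi$ remains the answer when all targets have the same size and the bias is required on each one.

**Definition 5.3 (Least Expressivity Loss).** Let $p=k/n$ and $\binom nk^{-1}\le\delta\le p$. Define $\Delta^*=\Delta^*(n,k,\epsilon,\delta)$ as the least expressivity loss among algorithms with bias at least $\epsilon$ on at least a proportion $\delta$ of the $k$-targets. Put
$$L=\ln\frac1\delta,\qquad \ell=\frac{L}{\ln(1/p)}\ge1,$$
so that $\delta=p^\ell$.

The range $\delta\le p$ is exactly the one in which every level of bias is achievable. Indeed, a target with bias $\bar p$ must contain the support of $\overline P_{\mathcal D}$, and each element lies in a proportion $p$ of the $k$-targets.

**Theorem 5.3 (Trade-off for Many Targets).** *For each $p_0<1$ there is a constant $C$ such that, for all $n,k,\epsilon,\delta$ as above with $p\le p_0$,*
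$$\big|\Delta^*-\Phi_p(\epsilon,L/n)\big|\le C\,\frac{\ln(2\ell)}{\ell}\,\min\{1,\ \Phi_p(\epsilon,L/n)\}.$$

The largest possible expressivity is thus always determined to within a constant. Both the absolute and the relative error in $\Delta^*$ vanish as $\ell\to\infty$. The constant does not deteriorate as $p$ or $\epsilon$ tends to zero, so sparse targets and weak biases are covered.

**Corollary 5.4 (Logarithmic Cost of Many Targets).** *In the setting of Theorem 5.3,*
$$\Delta^*=\frac{\epsilon}{1-p}\ln\frac n\ell+O(1)\qquad\text{and}\qquad \Delta^*=\Theta\Big(\epsilon\ln\Big(1+\frac{\epsilon n}{\ell}\Big)\Big),$$
*with implied constants depending only on $p_0$.*

Table 1 lists the resulting regimes. In all four, (1) gives only the value in the first row.

**Table 1:** Least expressivity loss for fixed $p$ and $\epsilon$ as $n\to\infty$.

| Proportion $\delta$ of targets favored | Least loss $\Delta^*$ |
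|---|---|
| a single target (Lauw et al., 2020) | $d(p+\epsilon\Vert p)$ |
| $e^{-rn}$, with $0<r<h(p)$ | $\Phi_p(\epsilon,r)+O(\frac{\ln n}{n})$ |
| $e^{-n^\gamma}$, with $0<\gamma<1$ | $(1-\gamma)\frac{\epsilon}{1-p}\ln n+O(1)$ |
| a constant in $(0,p]$ | $\frac{\epsilon}{1-p}\ln n+O(1)$ |

Read in the other direction, the trade-off limits how many targets an expressive algorithm can favor.

**Corollary 5.5 (Famine of Targets for Expressive Algorithms).** *Let $p=k/n$. If an algorithm has expressivity loss $\Delta>0$, then the proportion of $k$-targets with bias at least $\epsilon$ is at most $2p^{N}$, where*
$$N=\frac{\epsilon\,(n-k)}{2\,(e^{2\Delta/\epsilon}-1)}.$$

For fixed $p$, $\epsilon$ and $\Delta$, this is exponentially small in $n$, while Theorem 4.2 gives a constant.

Finally, the target may depend on the information resource, as it does in learning. The relevant entropy is then what remains after the resource is seen.

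**Corollary 5.6 (Trade-off Under Expected Expressivity).** *Let $r>0$, and let $(T,F)$ have any joint distribution with $\mathbb E|T|=pn$, $H(T\mid F)\ge n(h(p)-r)$ and $\mathbb E\,q(T,F)\ge p+\epsilon$. Then*
$$\mathbb E\,H(\overline P_F)\le\ln n-\Phi_p(\epsilon,r).$$

For a fixed target, this implies the expected-expressivity corollary of Lauw et al. (2020).

## CONCLUSION

The expressivity an algorithm must give up depends on how many targets it favors as well as on how strongly it favors them. The function $\Phi$ describes this dependence sharply, and the earlier trade-off follows from its value at zero target entropy. The optimal algorithms are simple: they sample from one core with a fixed probability and otherwise sample uniformly.

Theorem 5.1 and Corollary 5.5 hold for all densities and all proportions of targets. Our matching construction for $k$-targets assumes $\delta\le p$ and $p$ bounded away from $1$. We do not determine the least loss outside that range.

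## REFERENCES

Bashir, D., Montañez, G. D., Sehra, S., Sandoval Segura, P., and Lauw, J. (2020). An information-theoretic perspective on overfitting and underfitting. arXiv:2010.06076.

Bekerman, S., Chen, E., Lin, L., and Montañez, G. D. (2022). Vectorization of bias in machine learning algorithms. In *Proc. ICAART 2022*.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.*, 57:33–45.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*. Wiley, 2nd edition.

Fan, L. and Chen, Y. (2026). A proof of the Manickam–Miklós–Singhi conjecture. arXiv:2611.41040.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28:173–176.

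Joseph, A. and Barron, A. (2012). Fast sparse superposition codes have exponentially small error probability for $R<C$. arXiv:1207.2406.

Lauw, J., Macias, D., Trikha, A., Vendemiatti, J., and Montañez, G. D. (2020). The bias-expressivity trade-off. In *Proc. ICAART 2020*, volume 2, pages 141–150. arXiv:1911.04964.

Leskelä, L. and Zhukov, M. (2025). Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. arXiv:2507.05928.

Milojević, A. and Sudakov, B. (2026). On the probability a weighted Bernoulli sum exceeds its mean. arXiv:2606.30287.

Montañez, G. D. (2017). The famine of forte: Few search problems greatly favor your algorithm. In *Proc. IEEE SMC 2017*. arXiv:1609.08913.

Montañez, G. D., Bashir, D., and Lauw, J. (2021). Trading bias for expressivity in artificial learning. In *Agents and Artificial Intelligence (ICAART 2020)*, Lecture Notes in Computer Science. Springer.

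Montañez, G. D., Hayase, J., Lauw, J., Macias, D., Trikha, A., and Vendemiatti, J. (2019). The futility of bias-free learning and search. arXiv:1907.06010.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109:517–522.

Ordentlich, E. and Weinberger, M. J. (2005). A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inform. Theory*, 51:1836–1840.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8:171–176.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.*, 57:539–544. arXiv:1207.3838.

## APPENDIX

We use the following known facts.

**(F1)** For bounded $g$, we have $D(Q\|\mu)\ge\mathbb E_Qg-\ln\mathbb E_\mu e^g$. Equality holds exactly when $Q$ is the tilted law proportional to $e^g\mu$ (the Gibbs variational principle).

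**(F2)** $d(x\|p)\ge\max\{2,\ln(1/p)\}\,(x-p)^2$. The constant $2$ is Pinsker's. For $p<\frac12$, Ordentlich and Weinberger (2005) give the constant $\ln(\bar p/p)/(1-2p)$. This is at least $\ln(1/p)$, because $2p\ln(1/p)+\ln\bar p$ is concave and vanishes at $0$ and $\frac12$.

**(F3)** Let $Y\le c$ have mean $0$ and variance $V>0$, and let $Y'$ be the mean-zero variable with values $c$ and $-V/c$. Then $\mathbb Ee^{\lambda Y}\le\mathbb Ee^{\lambda Y'}$ for all $\lambda\ge0$ (Bennett, 1962; Hoeffding, 1963).

**(F4)** If $A\sim\operatorname{Bin}(m,p)$ and $j$ is an integer with $mp<j<m$, then $\Pr(A\ge j)\ge\Pr\big(Z\ge\sqrt{2m\,d(j/m\|p)}\big)$, where $Z$ is standard normal (Zubkov and Serov, 2013).

**(F5)** For $p=k/n$, we have $e^{nh(p)}/\sqrt{8np\bar p}\le\binom nk<e^{nh(p)}$ (Cover and Thomas, 2006, Lemma 17.5.1).

We also use the identity $\mathbb E\,d(X\|p)=h(p)-\mathbb E\,h(X)$, valid when $X\in[0,1]$ has mean $p$. In particular,
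$$I(u,v)=a\,d(u\|p)+(1-a)\,d(v\|p).$$

**Lemma A.1 (Reduction to two points).** *The minimum defining $\Phi_p(\epsilon,r)$ is attained. Let $\mu$ and $Q$ be distributions on a countable set, and let $X$ map that set to $[0,1]$, with*
$$\mathbb E_\mu X=p,\qquad\mathbb E_\mu d(X\|p)\le r,\qquad\mathbb E_QX\ge p+\epsilon.$$
*Then $D(Q\|\mu)\ge\Phi_p(\epsilon,r)$. If equality holds, then $Q=(1-s)\mu+s\,\mu(\cdot\mid S)$ for some set $S$ and some $s\in(0,1]$.*

*Proof.* Put $\hat p=p+\epsilon$. We find an admissible pair with $I(u,v)\le r$ such that $D(Q\|\mu)\ge d(b\|a)$ for every triple $(\mu,Q,X)$ as above. Every competing pair defines such a triple on a two-point set, so the pair we find is optimal.

**Case 1: $\hat p<1$.** Let $\mathcal K$ be the set of Borel probability measures $\nu$ on $[0,1]$ with mean $p$ and $\int d(x\|p)\,\mathrm d\nu\le r$. It is convex and weakly compact. For $\lambda\ge0$, put
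$$\Lambda(\nu,\lambda)=\int e^{\lambda(x-\hat p)}\,\mathrm d\nu .$$
This function is continuous, affine in $\nu$ and convex in $\lambda$. The minimax theorem (Sion, 1958) gives $\max_\nu\inf_\lambda\Lambda=\inf_\lambda\max_\nu\Lambda$.

Mixing the point mass at $p$ with a small amount of $\operatorname{Bernoulli}(p)$ gives a member of $\mathcal K$ with an atom at $1$. Hence $\max_\nu\Lambda\to\infty$ as $\lambda\to\infty$, and the outer infimum is attained. There is therefore a saddle point $(\nu^*,\lambda)$. The derivative of $\Lambda(\nu^*,\cdot)$ at $0$ is $-\epsilon$, so $\lambda>0$ and
$$\int(x-\hat p)\,e^{\lambda x}\,\mathrm d\nu^*=0.\tag{5}$$

We claim that all maximizers of $\Lambda(\cdot,\lambda)$ on $\mathcal K$ are supported on one set of at most two points. Let $W(y,\rho)$ be the supremum of $\int e^{\lambda x}\mathrm d\nu$ over laws on $[0,1]$ with mean $y$ and $\int d(x\|p)\,\mathrm d\nu\le\rho$. On the convex set $\{(y,\rho):y\in[0,1],\ \rho\ge d(y\|p)\}$, the function $W$ is finite, concave and nondecreasing in $\rho$. The point $(p,r)$ is interior, so $W$ has a supergradient $(\alpha,\beta)$ there, with $\beta\ge0$. Since $e^{\lambda x}\le W(x,d(x\|p))$, we get
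$$g(x):=e^{\lambda x}-W(p,r)-\alpha(x-p)-\beta\,(d(x\|p)-r)\le0\quad\text{on }[0,1].$$
Every maximizer $\nu$ has $\int g\,\mathrm d\nu\ge0$, so it is supported on the zeros of $g$.

If $\beta=0$, then $g$ is strictly convex and can vanish only at $0$ and $1$. If $\beta>0$, then $g'(0+)=+\infty$ and $g'(1-)=-\infty$, so each zero of $g$ is an interior maximum. By Rolle's theorem, three zeros of $g$ would give five zeros of $g'$ and four of $g''$. But $g''(x)=0$ means
$$\lambda^2\,x(1-x)\,e^{\lambda x}=\beta .$$
The left side is strictly log-concave, so there are at most two solutions. This proves the claim.

By (5), tilting $\nu^*$ by $e^{\lambda x}$ moves its mean from $p$ to $\hat p$. So $\nu^*$ has exactly two atoms, with $v<p<\hat p<u$. The mass at $u$ is $a$ before tilting and $b$ after. Thus $I(u,v)\le r$, and the equality case of (F1) gives $d(b\|a)=-\ln\Lambda(\nu^*,\lambda)$.

For any triple $(\mu,Q,X)$, the law $\nu$ of $X$ under $\mu$ lies in $\mathcal K$. By (F1),
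$$D(Q\|\mu)\ge\lambda(\mathbb E_QX-\hat p)-\ln\Lambda(\nu,\lambda)\ge-\ln\Lambda(\nu^*,\lambda)=d(b\|a).$$
If equality holds, then $\nu$ is a maximizer, so $X\in\{u,v\}$ almost surely, and $Q$ is proportional to $e^{\lambda X}\mu$. This has the stated form with $S=\{X=u\}$.

**Case 2: $\hat p=1$.** Now $u=b=1$. The function $I(1,v)$ is continuous and tends to $0$ as $v\to p$. Take the least $v\in[0,p)$ with $I(1,v)\le r$. This choice maximizes $a$ subject to the constraint.

Consider a triple with $D(Q\|\mu)<\infty$. Then $Q$ is supported on $S=\{X=1\}$, and $0<\mu(S)\le p$. Put $v'=\mathbb E_\mu[X\mid S^c]$, so that $\mu(S)=(p-v')/(1-v')$. Jensen's inequality gives $I(1,v')\le r$, hence $\mu(S)\le a$. Therefore
$$D(Q\|\mu)=D(Q\|\mu(\cdot\mid S))-\ln\mu(S)\ge-\ln a=d(1\|a),$$
and equality requires $Q=\mu(\cdot\mid S)$. ∎

It is convenient to describe a core by its odds. For $\theta>0$ and $0<s\le1$, define
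$$G(\theta,s)=d(b\|a),\qquad\text{where }a=\frac\theta{1+\theta},\quad b=a+(1-a)s.$$
A core strategy with $m$ core elements and weight $s$ has loss $G(\frac m{n-m},s)$. An admissible pair has $d(b\|a)=G(\theta,s)$, with
$$\theta=\frac{p-v}{u-p},\qquad s=\frac{\epsilon}{u-p}.$$
For $0<\tau\le1$, put $v_\tau=p-\tau(p-v)$. The pair $(u,v_\tau)$ is admissible and has parameters $(\tau\theta,s)$.

**Lemma A.2 (Loss of a core strategy).** *For $\theta>0$ and $s,\tau\in(0,1]$:*

*(a)* $\;0\le G(\tau\theta,s)-G(\theta,s)\le(\tau^{-1}-1)\min\{1,G(\theta,s)\}$.

*(b)* $\;\dfrac{s\ln(1+s/\theta)}{2(1+\theta)}\le G(\theta,s)\le2s\ln(1+s/\theta)$.

*(c)* $\;|G(\theta,s)-s\ln(1+1/\theta)|\le\ln2$.

*Proof.* For $y\ge-1$, let $\psi(y)=(1+y)\ln(1+y)-y$. Then $\psi(y)=y^2\chi(y)$, where $\chi(y)=\int_0^1\frac{1-w}{1+wy}\,\mathrm dw$ is decreasing and $\chi(-1)=1$. We have
$$G=a\,\psi(s/\theta)+(1-a)\,\psi(-s).\tag{6}$$

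(a) By (6), $\theta G=s^2[(1-a)\chi(s/\theta)+a\chi(-s)]$. As $\theta$ grows, $\chi(s/\theta)$ grows, and weight moves to the larger term $\chi(-s)$. So $\theta G$ is increasing in $\theta$, which gives $G(\tau\theta,s)\le G(\theta,s)/\tau$. Next, at fixed $s$,
$$\frac{\partial G}{\partial a}=(1-s)\ln\Big(1+\frac{s}{a(1-s)}\Big)-\frac sa\in\Big[-\frac1a,\,0\Big],$$
where the first term is $0$ if $s=1$. Since $\theta\,\mathrm da/\mathrm d\theta=a(1-a)$, we get $-1\le\theta\,\partial G/\partial\theta\le0$. Hence $0\le G(\tau\theta,s)-G(\theta,s)\le\ln(1/\tau)\le\tau^{-1}-1$.

(b) For $y\ge0$, the bounds $\frac{2y}{2+y}\le\ln(1+y)\le y$ give $\frac y2\ln(1+y)\le\psi(y)\le y\ln(1+y)$. Also
$$0\le(1-a)\psi(-s)\le\frac{s^2}{s+\theta}\le s\ln(1+s/\theta).$$
Substitute these into (6).

(c) Direct expansion gives $G-s\ln(1/a)=(1-s)h(a)-h(b)$, and $0\le h\le\ln 2$. ∎

**Lemma A.3 (Properties of the trade-off function).** *Write $\Phi(r)=\Phi_p(\epsilon,r)$ and $\kappa=h(p)/(p\bar p)$.*

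*(a) If $r\le h(p)$, every optimal pair has $I(u,v)=r$.*

*(b) Every admissible pair satisfies $I(u,v_\tau)\le\tau^{\bar p}I(u,v)$. Consequently, for $0<r'\le r$,*
$$0\le\Phi(r')-\Phi(r)\le\big((r/r')^{1/\bar p}-1\big)\min\{1,\Phi(r)\}.$$

*(c) Every admissible pair satisfies $I(u,v)\le\kappa\,a(1-a)$.*

*Proof.* (a) Suppose $[v,u]\subsetneq[v',u']\subseteq[0,1]$. Consider the channel that sends each of $u,v$ to the law on $\{u',v'\}$ with that mean. It carries the weights $a,b$ to the weights $a',b'$ of the new pair. Some output is reachable from both inputs, and $b/a\ne(1-b)/(1-a)$. The log-sum inequality is therefore strict, and $d(b'\|a')<d(b\|a)$.

If $I(u,v)<r\le h(p)$, then $(u,v)\ne(1,0)$. A slight enlargement of the interval then keeps the constraint and lowers the objective, so the pair is not optimal.

(b) Put $z=u-p$ and $y=p-v$. Then $I(u,v)/(zy)$ is the second divided difference of $-h$ at $v,p,u$. Its integral representation is
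$$I(u,v)=z\iint_{\substack{w_1,w_2>0\\ w_1+w_2<1}}\Big(\frac y\xi+\frac y{1-\xi}\Big)\,\mathrm dw_1\,\mathrm dw_2,\qquad\xi=p+w_1z-w_2y.$$
This follows by integrating $-h''(\xi)$ twice, and it remains valid when $u=1$ or $v=0$.

Fix $z,w_1,w_2$, and put $B=\bar p-w_1z$. Then $B\ge\bar p(1-w_1)\ge\bar pw_2$. Since $y\le p$,
$$\frac{\partial\ln(y/\xi)}{\partial\ln y}\ge1,\qquad\frac{\partial\ln(y/(1-\xi))}{\partial\ln y}=\frac{B}{B+w_2y}\ge\bar p .$$
Replacing $y$ by $\tau y$ therefore multiplies the integrand by at most $\tau^{\bar p}$. For the consequence, apply this to an optimal pair for $r$ with $\tau=(r'/r)^{1/\bar p}$, and use Lemma A.2(a).

(c) Convexity gives $d(u\|p)\le\frac z{\bar p}\ln\frac1p$ and $d(v\|p)\le\frac yp\ln\frac1{\bar p}$. Now use $az=(1-a)y=a(1-a)(u-v)\le a(1-a)$. ∎

**Lemma A.4 (Targets that overlap a core).** *Let $p=k/n$, let $(u,v)$ be admissible with $m=an$ an integer, and put $J=nI(u,v)$. If $|S|=m$ and $T$ is a uniformly random $k$-target, then*
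$$-\ln\Pr(|T\cap S|\ge um)\le J+4\ln(1+J)+2\ln\frac1{p\bar p}+14 .$$

*Proof.* We first prove a binomial estimate, for any $0<p<u\le1$ and $m\ge1$. Let $A\sim\operatorname{Bin}(m,p)$, $K=m\,d(u\|p)$ and $R=\ln\frac{1+K}p$. We claim that
$$-\ln\Pr(A\ge um)\le K+2R+7.\tag{7}$$
Put $j=\lceil um\rceil$, $K'=m\,d(j/m\|p)$ and $w=m\bar p$. Then
$$K'-K=\int_{um}^{j}\ln\frac{x}{mp}\,\mathrm dx+\int_{m-j}^{m-um}\ln\frac wy\,\mathrm dy .$$
The first integral is at most $\ln(1/p)$. If $m-j\ge w/4$, the second is at most $\ln4$.

If $m-j<w/4$, bound the second integral by $\int_0^1\ln(\max\{w,1\}/y)\,\mathrm dy=1+\ln\max\{w,1\}$. In this case either $w<4$, or $m-um<w/4+1\le w/2$ and hence $K\ge w\,\psi(-\frac12)\ge w/8$. Either way, $\max\{w,1\}\le8(1+K)$. So in all cases $K'\le K+R+3.1$.

If $j=m$, then $\Pr(A\ge j)=e^{-K'}$. Otherwise, apply (F4) and the standard bound $\Pr(Z\ge x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$. In both cases
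$$\Pr(A\ge j)\ge\frac{e^{-K'}}{\sqrt{6\pi(1+K')}}.$$
Since $\ln(1+K')\le2R+3.1$, this proves (7).

Now give the elements of $\Omega$ independent uniform labels in $[0,1]$. Let $T$ hold the $k$ smallest labels, and let $T'$ hold the labels that are at most $p$. One of these sets contains the other. Suppose that
$$|T'\cap S|\ge um\qquad\text{and}\qquad|T'\setminus S|\le v(n-m).$$
If $T'\subseteq T$, then $|T\cap S|\ge um$. If $T\subseteq T'$, then $|T\cap S|\ge k-v(n-m)=um$.

The two displayed events are independent. Apply (7) to them with parameters $(m,p,u)$ and $(n-m,\bar p,1-v)$. The two values of $K$ sum to $J$, which gives the result. ∎

**Lemma A.5 (Marginals of a family of targets).** *Let $p=k/n$, and let $T$ be uniform on a family containing at least a proportion $e^{-L}$ of the $k$-targets. Put $x_\omega=\Pr(\omega\in T)$ and $J=\sum_\omega d(x_\omega\|p)$. Then*
$$J\le2L+\ln4\qquad\text{and}\qquad J\le L+\tfrac12\ln(8L+10).$$

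*Proof.* Let $T'$ contain each $\omega$ independently with probability $x_\omega$, and put $\gamma=\Pr(|T'|=k)>0$. The divergence of the law of $T$ from the law of $T'$ conditioned on $|T'|=k$ is nonnegative. This says that $H(T)\le\sum_\omega h(x_\omega)+\ln\gamma$. With $H(T)\ge\ln\binom nk-L$ and (F5), we obtain
$$J\le L+\tfrac12\ln(8np\bar p\,\gamma^2).$$

Let $\sigma^2=\sum_\omega x_\omega(1-x_\omega)$. For $|y|\le\pi$,
$$|\mathbb Ee^{iy|T'|}|\le e^{-2\sigma^2\sin^2(y/2)}\le e^{-2\sigma^2y^2/\pi^2}.$$
Fourier inversion gives $\gamma^2\sigma^2\le\pi/8$. By (F2),
$$np\bar p=\sigma^2+\sum_\omega(x_\omega-p)^2\le\sigma^2+J/2 .$$
Hence $J\le L+\frac12\ln(4+4J)$. The inequality $\ln(1+J)\le J$ yields the first claim. Substituting the first claim into the logarithm yields the second. ∎

**Theorem 5.1 (Sharp Bias-Expressivity Trade-off).**

*Proof.* Take $\mu=\mathcal U$, $Q=\overline P_{\mathcal D}$ and $X(\omega)=\Pr(\omega\in T)$. Then $\mathbb E_\mu X=p$ and $\mathbb E_QX=p+\mathbb E\operatorname{Bias}(\mathcal D,T)\ge p+\epsilon$. Subadditivity of entropy gives $H(T)\le\sum_\omega h(X(\omega))$, so $\mathbb E_\mu d(X\|p)\le r$. Lemma A.1 now gives (2) and part 2.

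For part 1, use Lemma A.3(a). If $r'<r\le h(p)$, an optimal pair for $r'$ is feasible but not optimal for $r$, so the decrease is strict. The only pair with $I(u,v)=h(p)$ is $(1,0)$, which has $a=p$ and $b=p+\epsilon$.

For part 3, let the optimal pair have parameters $(\theta,s)$, and assume $an\ge1$. Choose a core $S$ of size $m=\lfloor an\rfloor$, and define $\tau\le1$ by $m/(n-m)=\tau\theta$. Let $T$ contain elements independently, with probability $u$ in $S$ and $v_\tau$ outside $S$. Then $\mathbb E|T|=pn$, and by Lemma A.3(b),
$$H(T)=n\,(h(p)-I(u,v_\tau))\ge n\,(h(p)-r).$$
The core strategy with weight $s$ gives $T$ expected mass $(1-s)p+su=p+\epsilon$. By Lemma A.2(a), its loss is $G(\tau\theta,s)\le\Phi_p(\epsilon,r)+\tau^{-1}-1$. Finally, $\tau=1$ when $an$ is an integer, and $\tau=1-O(1/n)$ in general. ∎

**Corollary 5.2 (Closed-Form Trade-off).**

*Proof.* Take an optimal pair. Let $X$ equal $u$ with probability $a$ and $v$ otherwise, and let $V_0$ be its variance. Apply (F1), and then (F3) with $Y=X-p$ and $c=\bar p$:
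$$\Phi_p(\epsilon,r)\ge\sup_{\lambda\ge0}\big(\lambda\epsilon-\ln\mathbb Ee^{\lambda Y'}\big)=G\Big(\frac{V_0}{\bar p^2},\frac\epsilon{\bar p}\Big).\tag{8}$$
For the equality, note that $Y'$ takes its upper value with odds $V_0/\bar p^2$, and tilt it to have mean $\epsilon$. If $\epsilon=\bar p$, let $\lambda\to\infty$. By Lemma A.2(a), we may replace $V_0$ in the last expression by any upper bound.

The series
$$\ln2-h(y)=\sum_{j\ge1}\frac{(1-2y)^{2j}}{2j(2j-1)}$$
is a convex, strictly increasing function of $(1-2y)^2=1-4y(1-y)$. Since $\mathbb E\,h(X)\ge h(x)$, Jensen's inequality gives $\mathbb E[X(1-X)]\ge x(1-x)$. Thus $V_0=p\bar p-\mathbb E[X(1-X)]\le V$, which proves (3).

Since $V_0\le p\bar p$, we have $1+V_0/\bar p^2\le1/\bar p$. Then (8) and Lemma A.2(b) give $\Phi_p(\epsilon,r)\ge\frac\epsilon2\ln(1+\epsilon\bar p/V_0)$. By (F2),
$$V_0\le\frac{r}{\ln(1/p)},\tag{9}$$
which proves (4). ∎

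**Theorem 5.3 (Trade-off for Many Targets).**

*Proof.* Positive constants $c,C$ depend only on $p_0$ and may change from line to line. Put $\Phi_0=\Phi_p(\epsilon,L/n)$ and $\eta=\ln(2\ell)/\ell$, so that $\frac1{2\ell}\le\eta\le1$. Define
$$L^+=L+\tfrac12\ln(8L+10),\qquad L^-=L-4\ln(1+L)-2\ln\frac1{p\bar p}-14 .$$
We have $L=\ell\ln(1/p)\ge c\ell$, and $\ln(8L+10)/L$ decreases in $L$. Hence
$$|L^\pm/L-1|\le C\eta.\tag{10}$$
Since $\kappa=\frac1{\bar p}\ln\frac1p+\frac1p\ln\frac1{\bar p}$ and $\ln\frac1{\bar p}\le\frac p{\bar p}$, we also have
$$\ln(1/p)\le\kappa\le C\ln(1/p).\tag{11}$$

**Lower bound.** Take an algorithm as in Definition 5.3, and let $T$ be uniform on the $k$-targets with bias at least $\epsilon$. By Lemma A.5, the function $X(\omega)=\Pr(\omega\in T)$ satisfies $\mathbb E_{\mathcal U}d(X\|p)\le L^+/n$. Lemma A.1 gives $\Delta^*\ge\Phi_+$, where $\Phi_+=\Phi_p(\epsilon,L^+/n)$. By Lemma A.3(b) and (10), $0\le\Phi_0-\Phi_+\le C\eta\min\{1,\Phi_+\}$. Therefore
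$$\Delta^*\ge\Phi_0-C\eta\min\{1,\Phi_0\}\qquad\text{and}\qquad\Delta^*\ge c\,\Phi_0.\tag{12}$$

**Upper bound for $\ell\ge\ell_0$,** where $\ell_0=\ell_0(p_0)$ is sufficiently large. Take an optimal pair for $r=L/n$, with parameters $a,\theta,s$. By (F5), $L/n\le h(p)$. Parts (a) and (c) of Lemma A.3, with (11), give
$$n\,a(1-a)\ge L/\kappa\ge c\ell .$$

We shrink the core slightly and then round its size. By (10), $L^->0$ and $\tau_0=(L^-/L)^{1/\bar p}$ satisfies $\tau_0\ge1-C\eta\ge\frac12$. Let $a_0=\tau_0\theta/(1+\tau_0\theta)$. Then $a/2\le a_0\le a$, so both $a_0n$ and $(1-a_0)n$ are at least $c\ell\ge2$. Put $m=\lfloor a_0n\rfloor$, and define $\tau$ by $m/(n-m)=\tau\theta$. Then
$$1\ge\frac\tau{\tau_0}\ge\Big(1-\frac1{a_0n}\Big)\Big(1-\frac1{(1-a_0)n}\Big),$$
so $\tau^{-1}-1\le C\eta$.

By Lemma A.3(b), $nI(u,v_\tau)\le\tau_0^{\bar p}L=L^-$. Fix a core $S$ of size $m$ and apply Lemma A.4 to the pair $(u,v_\tau)$. By the definition of $L^-$, at least a proportion $e^{-L}=\delta$ of the $k$-targets meet $S$ in $um$ or more elements. The core strategy with weight $s$ gives each of them mass at least $(1-s)p+su=p+\epsilon$. By Lemma A.2(a),
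$$\Delta^*\le G(\tau\theta,s)\le\Phi_0+C\eta\min\{1,\Phi_0\}.$$

**Upper bound for $1\le\ell<\ell_0$.** Use a one-element core with weight $s_0=\epsilon/\bar p$. Every $k$-target containing that element has bias $\epsilon$, and these targets form a proportion $p\ge\delta$. Thus $\Delta^*\le G(\frac1{n-1},s_0)$. On the other hand, (8) and (9) give
$$\Phi_0\ge G(\theta_1,s_0),\qquad\theta_1=\frac{\ell}{n\bar p^2}.\tag{13}$$
Since $n\bar p\le n-1$, we have $1\le(n-1)\theta_1\le C$. Lemma A.2(a) now gives $\Delta^*\le\Phi_0+C\min\{1,\Phi_0\}$. This suffices, because $\eta\ge c$ in this range. ∎

**Corollary 5.4 (Logarithmic Cost of Many Targets).**

*Proof.* Keep the notation of the preceding proof. By Theorem 5.3 and (12), $\Delta^*=\Phi_0+O(1)$ and $\Delta^*=\Theta(\Phi_0)$. It remains to estimate $\Phi_0$.

Put $a_2=L/(n\kappa)\le p\bar p$ and $\theta_2=a_2/(1-a_2)$. The pair $\big(1,\frac{p-a_2}{1-a_2}\big)$ is admissible and has parameters $(\theta_2,s_0)$. It satisfies $I\le L/n$ by Lemma A.3(c). With (13), this gives
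$$G(\theta_1,s_0)\le\Phi_0\le G(\theta_2,s_0).$$
By (11), both $\theta_1$ and $\theta_2$ are $\Theta(\ell/n)$, and $\ell/n\le h(p)/\ln(1/p)\le C$. The first claim follows from Lemma A.2(c), and the second from Lemma A.2(b). ∎

**Corollary 5.5 (Famine of Targets for Expressive Algorithms).**

*Proof.* Suppose the proportion is $e^{-L}>0$, and define $J$ as in Lemma A.5 for the family of favored targets. We have $J>0$, since constant marginals would give average bias $0$. Lemma A.1 and (4) give
$$\Delta\ge\Phi_p(\epsilon,J/n)\ge\frac\epsilon2\ln\Big(1+\frac{\epsilon(n-k)\ln(1/p)}{J}\Big).$$
Rearranging, $J\ge2N\ln(1/p)$. By Lemma A.5, $e^{-L}\le2e^{-J/2}\le2p^N$. ∎

**Corollary 5.6 (Trade-off Under Expected Expressivity).**

*Proof.* Let $\mathcal D$ be the law of $F$. On pairs $(f,\omega)$, define
$$\mu(f,\omega)=\frac{\mathcal D(f)}n,\qquad Q(f,\omega)=\mathcal D(f)\,\overline P_f(\omega),\qquad X(f,\omega)=\Pr(\omega\in T\mid F=f).$$
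Then $\mathbb E_\mu X=p$ and $\mathbb E_QX=\mathbb E\,q(T,F)\ge p+\epsilon$. Conditional subadditivity gives $H(T\mid F)\le n\,\mathbb E_\mu h(X)$, so $\mathbb E_\mu d(X\|p)\le r$. Since $D(Q\|\mu)=\ln n-\mathbb E\,H(\overline P_F)$, Lemma A.1 completes the proof. ∎
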